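# Optimal Discovery without Feedback: Adaptivity Is Worth at Most One Item per Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the two oracles of the problem of optimal discovery with probabilistic expert advice. Both know the distributions of the $K$ experts, but one reacts to the items it receives while the other fixes all its requests in advance. We prove that the first finds on average at most $K$ more items than the second, for every horizon and for arbitrary, possibly overlapping, distributions. The order $K$ cannot be improved. For non-intersecting supports the bound becomes $K\log 2$. If the experts are moreover uniform, the best constant per expert is $e^{-\gamma}$, where $\gamma$ is Euler's constant. Finally, we compute the macroscopic limit of the gap, and we show that a single look at the observations attains it.

## 1 Introduction

A set $\mathcal X$ contains a subset $A$ of interesting items, and it can be explored only through $K$ experts. Expert $i$ answers each request with an independent draw from a distribution $P_i$. The aim is to collect many distinct elements of $A$. This model is due to Bubeck, Ernst and Garivier (2013). We ask the following question: when the distributions are known, how many items does one gain by looking at the answers before choosing the next expert?

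### 1.1 Motivation

Observations have two uses in a discovery problem. They carry information on the distributions, and they tell which items have already been found. The second use remains when there is nothing to learn, and it makes the optimal policy the solution of a control problem whose states are the subsets of $A$.

Bubeck et al. (2013) solve this control problem for non-intersecting supports: it is optimal to request the expert with the largest missing mass, a policy they call OCL. They give an example where OCL is not optimal because supports overlap. In their Appendix B they also consider an *open-loop* oracle, which allocates its requests beforehand. For uniform experts on disjoint sets of size $N$, they show that it finds as many items as OCL up to $o(N)$. Chen et al. (2018) identify the optimal strategy of each kind for disjoint uniform populations of arbitrary sizes.

For general distributions, the guarantees we know of are multiplicative. The greedy policy obtains a fraction $1-1/e$ of the optimum (Golovin and Krause, 2011). Asadpour and Nazerzadeh (2016) prove the same fraction for non-adaptive policies in stochastic submodular maximization. This ratio is tight, and their extremal example is in effect a discovery problem with one interesting item per expert. Such bounds allow a loss proportional to the horizon $t$. Experience with other allocation problems, such as Gallego and van Ryzin (1994), suggests a loss of order $\sqrt t$, the size of the random fluctuations that a fixed plan cannot correct. We shall see that the loss is bounded independently of $t$.

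The answer matters when requests must be run in parallel or ordered in advance, as in the design of sequencing cohorts from overlapping populations (Raghunathan et al., 2017). It also gives learning algorithms an explicit benchmark in the overlapping case, where OCL no longer provides one.

### 1.2 Setting and Notation

The set $\mathcal X$ is finite or countable. At step $s$ a policy selects an expert $I_s$ as a function of the past observations and of an independent random seed, and it receives $Y_s\sim P_{I_s}$. Policies may depend on $A$ and on $P_1,\dots,P_K$. We write $n_{i,s}$ for the number of requests made to expert $i$ up to time $s$, and $n_s=(n_{1,s},\dots,n_{K,s})$. Let $T_x$ be the first time at which $x$ is observed, and let $F(s)=\sum_{x\in A}\mathbf 1\{T_x\le s\}$.

Let $V^{\rm cl}(t)$ be the supremum of $\mathbb E F(t)$ over all policies. Let $V^{\rm ol}(t)$ be its maximum over deterministic allocations of $t$ requests. We study the gap
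$$\Delta(t)=V^{\rm cl}(t)-V^{\rm ol}(t).$$

Put $p_x=(P_1(x),\dots,P_K(x))$, and let $r\le K$ be the dimension of the span of $\{p_x:x\in A\}$. For $B\subset A$ and $\nu\in\mathbb R_+^K$, define the concave function
$$f_B(\nu)=\sum_{x\in B}\big(1-e^{-\langle\nu,p_x\rangle}\big).$$
We write $f=f_A$ and $S_t=\{\nu\in\mathbb R_+^K:\sum_i\nu_i=t\}$. The harmonic numbers are $h_j=1+\dots+1/j$, with $h_0=0$.

The main result needs no assumption on the experts. Better constants will be obtained under the following ones:

(i) no element of $A$ belongs to the supports of two different experts;

(ii) each $P_i$ is uniform on a finite set, whose size may depend on $i$.

### 1.3 Contribution and Content of the Paper

Section 2 contains the main result, Theorem 1, which implies that for every instance and every horizon
$$\max_{S_t}f\ \le\ V^{\rm ol}(t)\ \le\ V^{\rm cl}(t)\ \le\ \max_{S_t}f+r .$$
Thus a concave program in $K$ variables solves the control problem up to $r$ items. The theorem also covers stopping times, which yields a statement on waiting times. We then prove in Theorem 2 that $\Delta(t)\le K\log 2$ under (i), and that under (i) and (ii) the worst-case gap lies between $e^{-\gamma}(K-1)$ and $e^{-\gamma}K$. The order of the worst-case gap is therefore $K$ in all three settings. We do not determine the best constant for non-uniform or overlapping experts.

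Section 3 deals with the macroscopic limit, where the number of items and the horizon are proportional to $N$. Overlaps are allowed. Under a non-degeneracy condition, the gap converges *without any normalization* to an explicit constant. For the experts of Bubeck et al. (2013), this constant replaces their $o(N)$ term.

Section 4 gives examples, including one where OCL loses a linear number of items to the open-loop oracle. Three technical lemmas are proved in the appendix.

## 2 The Gap between the Two Oracles

In Section 2.1 we rewrite the expected number of discoveries in terms of a random concave function of the allocation. In Section 2.2 we show that maximizing this function with full hindsight gains at most $r$. Granting hindsight after removing a martingale from the reward is the principle of information relaxation, see Brown et al. (2010). The two steps are combined in Section 2.3, and Section 2.4 refines the constant.

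### 2.1 Exponential Thresholds

The discovery times of different items are dependent, both because a request returns a single item and because the policy reacts to them. A change of time removes this dependence. The next lemma is a version of the time-change theorem of Meyer (1971), and we include a direct proof.

**Lemma 1.** *Consider a policy, a bounded stopping time $\tau$ and a finite set $B\subset A$. On an enlarged probability space there exist independent standard exponential variables $(\xi_x)_{x\in B}$ and a square-integrable random vector $Z\in\mathbb R_+^K$ such that $\mathbb EZ=\mathbb En_\tau$ and*
$$\mathbb P(T_x\le\tau)=\mathbb E\min\big(\xi_x,\langle Z,p_x\rangle\big)\qquad\text{for all }x\in B .$$

**Proof.** Let $(d_s)_{s\ge1}$ and $(\xi'_x)_{x\in B}$ be independent standard exponential variables, independent of the discovery process. Define
$$Z_i=\sum_{s\le\tau}d_s\mathbf 1\{I_s=i\},\qquad \Lambda_x(s)=\sum_{u\le s\wedge T_x}d_uP_{I_u}(x),\qquad \xi_x=\Lambda_x(\tau)+\xi'_x\mathbf 1\{T_x>\tau\}.$$
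Then $Z$ is square-integrable and $\mathbb EZ=\mathbb En_\tau$. If $T_x\le\tau$, we have $\Lambda_x(\tau)=\xi_x\le\langle Z,p_x\rangle$. Otherwise $\Lambda_x(\tau)=\langle Z,p_x\rangle\le\xi_x$. Hence
$$\mathbb E\min\big(\xi_x,\langle Z,p_x\rangle\big)=\mathbb E\Lambda_x(\tau)=\sum_{s\ge1}\mathbb E\big[\mathbf 1\{s\le\tau\wedge T_x\}P_{I_s}(x)\big]=\mathbb P(T_x\le\tau).$$

It remains to find the law of $(\xi_x)$. Fix numbers $a_x\ge0$ and set
$$M_s=\prod_{x\in B}(1+a_x)^{\mathbf 1\{T_x\le s\}}e^{-a_x\Lambda_x(s)},\qquad b_s=\sum_{x\in B:\,T_x\ge s}a_xP_{I_s}(x).$$
Since one item is drawn at each step,
$$\frac{M_s}{M_{s-1}}=\Big(1+\sum_{x\in B:\,T_x\ge s}a_x\mathbf 1\{Y_s=x\}\Big)e^{-d_sb_s}.$$
Given the seed and $(Y_u,d_u)_{u<s}$, the two factors are independent, with means $1+b_s$ and $1/(1+b_s)$. So $M$ is a martingale and $\mathbb EM_\tau=1$. Integrating out the $\xi'_x$ gives
$$\mathbb E\,e^{-\sum_xa_x\xi_x}=\mathbb E[M_\tau]\prod_{x\in B}\frac1{1+a_x}=\prod_{x\in B}\frac1{1+a_x},$$
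which is the Laplace transform of independent standard exponential variables. ∎

### 2.2 A Leave-one-out Inequality

We now allow $Z$ to depend on the thresholds in an arbitrary way. The key observation is that the advantage gained on an item is at most the probability that the best allocation meets its threshold exactly, and that at most $r$ thresholds can be met at once. Counting tight constraints is a classical device. It appears for linear programs with random costs in Dyer et al. (1986), for regression quantiles in Koenker and Bassett (1978), and in the leave-one-out bound for support vector machines (Vapnik, 1998).

**Lemma 2.** *Let $B\subset A$ be finite and let $(\xi_x)_{x\in B}$ be independent standard exponential variables. Every square-integrable random vector $Z\in\mathbb R_+^K$ defined on the same space satisfies*
$$\mathbb E\sum_{x\in B}\min\big(\xi_x,\langle Z,p_x\rangle\big)\le f_B(\mathbb EZ)+r .$$

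**Proof.** Let $\nu=\mathbb EZ$, $\lambda=\nabla f_B(\nu)\in\mathbb R_+^K$ and $\varepsilon>0$. The function
$$\Psi(y)=\sum_{x\in B}\min\big(\xi_x,\langle y,p_x\rangle\big)-\langle\lambda,y\rangle-\varepsilon|y|^2$$
is strongly concave, so it has a unique maximizer $\hat y$ on $\mathbb R_+^K$. The inequality $\Psi(\hat y)\ge\Psi(0)$ gives $|\hat y|\le|\sum_xp_x|/\varepsilon$. By uniqueness, $\hat y$ is a continuous function of the thresholds. Put $u_x=\langle\hat y,p_x\rangle$.

Fix $x\in B$, and let $\Psi_x$ be the function $\Psi$ without the term indexed by $x$. Let $y^0$ and $y^1$ be the maximizers on $\mathbb R_+^K$ of $\Psi_x(y)$ and of $\Psi_x(y)+\langle y,p_x\rangle$ respectively. The nonnegative numbers $a=\langle y^0,p_x\rangle$ and $b=\langle y^1,p_x\rangle$ do not depend on $\xi_x$. From $\Psi_x(y^0)\ge\Psi_x(y^1)$ and $\Psi_x(y^1)+b\ge\Psi_x(y^0)+a$ we get $a\le b$. We claim that
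$$u_x=\begin{cases}a&\text{if }\xi_x\le a,\\ \xi_x&\text{if }a<\xi_x<b,\\ b&\text{if }\xi_x\ge b.\end{cases}\tag{1}$$

If $\xi_x\le a$, then $\Psi(y)\le\Psi_x(y)+\xi_x\le\Psi(y^0)$ for every $y$, so $\hat y=y^0$. If $\xi_x\ge b$, then $\Psi(y)\le\Psi_x(y)+\langle y,p_x\rangle\le\Psi(y^1)$, so $\hat y=y^1$.

Suppose now that $a<\xi_x<b$. If $u_x>\xi_x$, then $\Psi=\Psi_x+\xi_x$ near $\hat y$. Thus $\hat y$ is a local, hence global, maximizer of $\Psi_x$, and $u_x=a<\xi_x$, a contradiction. In the same way $u_x<\xi_x$ would give $\hat y=y^1$ and $u_x=b>\xi_x$. This proves (1).

By (1), we have $\min(\xi_x,u_x)=\min(\xi_x,b)$ and $u_x\ge a$. Write $\mathbb E_x$ and $\mathbb P_x$ for integration over $\xi_x$ alone. Then
$$\mathbb E_x\min(\xi_x,u_x)=1-e^{-b}=(1-e^{-a})+\mathbb P_x(a<\xi_x<b)\le\mathbb E_x\big[1-e^{-u_x}\big]+\mathbb P_x(u_x=\xi_x).\tag{2}$$

Any $r+1$ of the vectors $p_x$ satisfy a deterministic nontrivial relation $\sum_xc_xp_x=0$. If $u_x=\xi_x$ for all these items, then $\sum_xc_x\xi_x=0$, an event of probability zero. So almost surely at most $r$ items satisfy $u_x=\xi_x$. Summing (2) over $x$, we obtain
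$$\mathbb E\Psi(Z)\le\mathbb E\Psi(\hat y)\le\mathbb E\big[f_B(\hat y)-\langle\lambda,\hat y\rangle\big]+r\le f_B(\nu)-\langle\lambda,\nu\rangle+r,$$
where the last step uses the concavity of $f_B$ and the choice of $\lambda$. The left-hand side equals $\mathbb E\sum_x\min(\xi_x,\langle Z,p_x\rangle)-\langle\lambda,\nu\rangle-\varepsilon\mathbb E|Z|^2$. Letting $\varepsilon\to0$ gives the result. ∎

### 2.3 Finite Time Analysis for Arbitrary Experts

We can now compare any policy with its own average allocation.

**Theorem 1.** *Consider any experts, any policy and any stopping time $\tau$ with finite mean, and let $\nu=\mathbb En_\tau$. Then*
$$\sum_{x\in A}\Big(\mathbb P(T_x\le\tau)-\big(1-e^{-\langle\nu,p_x\rangle}\big)\Big)_+\le r.\tag{3}$$
*Consequently, for every $t\ge1$,*
$$\max_{S_t}f\le V^{\rm ol}(t)\le V^{\rm cl}(t)\le\max_{S_t}f+r,\tag{4}$$
*and in particular $\Delta(t)\le r\le K$.*

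The bound involves neither the horizon, nor the number of items, nor their probabilities. By (4), the regret of a learning algorithm against the optimal policy equals its regret against $\max_{S_t}f$, up to $r$ items.

**Proof.** For $\tau$ bounded and $B\subset A$ finite, Lemmas 1 and 2 give
$$\sum_{x\in B}\mathbb P(T_x\le\tau)\le f_B(\nu)+r.\tag{5}$$
For a general $\tau$, apply (5) to $\tau\wedge k$ and let $k\to\infty$. The left-hand side of (3) is the supremum over finite $B$ of $\sum_{x\in B}\mathbb P(T_x\le\tau)-f_B(\nu)$, so (3) follows. Taking $\tau=t$ gives the last inequality in (4).

For the first inequality, let $\nu\in S_t$ and choose the $t$ experts independently, with probabilities $\nu_i/t$. Item $x$ is missed with probability $(1-\langle\nu,p_x\rangle/t)^t\le e^{-\langle\nu,p_x\rangle}$. This strategy is a mixture of deterministic allocations, so one of them finds at least $f(\nu)$ items on average. ∎

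Because (3) is stated item by item, it controls all the missing masses at once. The missing mass of expert $i$ at time $s$ is $\sum_{x\in A}P_i(x)\mathbf 1\{T_x>s\}$. Following Bubeck et al. (2013), let the waiting time $T(\lambda)$ be the first time at which all missing masses are at most $\lambda$.

**Corollary 1.** *For any policy with $\mathbb ET(\lambda)<\infty$, there is a deterministic allocation of at most $\mathbb ET(\lambda)+K$ requests after which each expert $i$ has expected missing mass at most $\lambda+r\max_{x\in A}P_i(x)$.*

**Proof.** Let $\tau=T(\lambda)$ and $\nu=\mathbb En_\tau$, and make $\lceil\nu_j\rceil$ requests to each expert $j$. Item $x$ is then missed with probability at most $e^{-\langle\nu,p_x\rangle}$. By (3),
$$\sum_{x\in A}P_i(x)e^{-\langle\nu,p_x\rangle}\le\sum_{x\in A}P_i(x)\mathbb P(T_x>\tau)+r\max_{x\in A}P_i(x),$$
and the sum on the right is at most $\lambda$. ∎

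### 2.4 Sharper Constants for Non-intersecting Supports

Under (i) the experts can be treated one at a time. We need two lemmas, both proved in the appendix. The second is a known estimate of harmonic numbers.

**Lemma 3.** *Let $X$ be a centered random variable with finite exponential moments of all orders. Let $\Omega$ be an event such that $X\ge0$ on $\Omega$ and $X\le0$ outside $\Omega$, and assume that $\alpha=1-\mathbb P(\Omega)\in(0,1)$. Then*
$$\int_0^\infty\frac{\mathbb E[X_+e^{-uX}]}{\mathbb E[e^{-uX}]}\,du\le\alpha\log\frac1\alpha .$$

**Lemma 4.** *For every integer $j\ge0$, one has $j\le e^{h_j-\gamma}\le j+e^{-\gamma}$.*

**Theorem 2.**

1. *Under (i), inequalities (3) and (4) hold with $K\log2$ in place of $r$.*
2. *Under (i) and (ii), they hold with $e^{-\gamma}K$ in place of $r$.*
3. *For every $K\ge2$, the supremum of $\Delta(t)$ over all horizons and all instances satisfying (i) and (ii) is at least $e^{-\gamma}(K-1)$.*

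Numerically, $e^{-\gamma}\approx0.561$ and $\log2\approx0.693$. The lower bound comes from the end of a coupon collection: after the average time needed to complete a large collection, about $e^{-\gamma}$ coupons are still missing on average. One expert will serve to put a price on requests. Each of the others then poses a stopping problem of the kind studied by Starr (1974).

**Proof.** For the first two parts we improve (5). By (i), it suffices to consider a bounded $\tau$ and a nonempty finite set $B\subset A\cap\operatorname{supp}P_i$, and to prove (5) with $\log2$, respectively $e^{-\gamma}$, in place of $r$. Summing over $i$ and repeating the proof of Theorem 1 then gives the statements.

*Part 1.* Take $\xi$ and $Z$ from Lemma 1, and set
$$R(s)=\sum_{x\in B}P_i(x)\mathbf 1\{\xi_x>sP_i(x)\},\qquad\lambda=\mathbb ER(\nu_i).$$
We have $\sum_{x\in B}\min(\xi_x,Z_iP_i(x))=\int_0^{Z_i}R(s)\,ds$ and $f_B(\nu)=\int_0^{\nu_i}\mathbb ER(s)\,ds$. Moreover $\mathbb EZ_i=\nu_i$ and $\int_0^{Z_i}(R-\lambda)\le\int_0^\infty(R-\lambda)_+$. Therefore
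$$\sum_{x\in B}\mathbb P(T_x\le\tau)-f_B(\nu)\le\int_0^{\nu_i}\mathbb E\big(\lambda-R(s)\big)_+ds+\int_{\nu_i}^\infty\mathbb E\big(R(s)-\lambda\big)_+ds.\tag{6}$$

A convex function $\varphi$ satisfies $\varphi(k)\ge\varphi(0)+k(\varphi(1)-\varphi(0))$ at all integers $k$. Its expectation thus does not decrease when a Bernoulli variable is replaced by a Poisson variable of the same mean. Applying this to one item after another, we may replace $R(s)$ in (6) by
$$\tilde R(s)=\sum_{x\in B}P_i(x)\Pi_x(s),$$
where the $\Pi_x(s)$ are independent Poisson variables with means $e^{-sP_i(x)}$.

Let $X=\tilde R(\nu_i)-\lambda$, which is centered and not constant. The law of $(\Pi_x(\nu_i+u))_x$ has a density proportional to $e^{-uX}$ with respect to that of $(\Pi_x(\nu_i))_x$. Hence the right-hand side of (6) is at most
$$\int_0^\infty\frac{\mathbb E[(-X)_+e^{uX}]}{\mathbb E[e^{uX}]}\,du+\int_0^\infty\frac{\mathbb E[X_+e^{-uX}]}{\mathbb E[e^{-uX}]}\,du .$$
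Apply Lemma 3 to $-X$ with the event $\{X\le0\}$, and to $X$ with the event $\{X>0\}$. With $\alpha=\mathbb P(X\le0)$, the sum is at most $-(1-\alpha)\log(1-\alpha)-\alpha\log\alpha\le\log2$.

*Part 2.* Let $k=|B|$, let $p$ be the common value of $P_i$ on $B$, and let $U_s$ count the items of $B$ not found at time $s$. When $U_s\ge1$, a request to expert $i$ lowers $h_{U_s}$ by $1/U_s$ with probability $pU_s$. No other request changes it. Thus $h_k-\mathbb Eh_{U_\tau}\le p\nu_i$. By Lemma 4 and Jensen's inequality,
$$ke^{-p\nu_i}\le e^{h_k-\gamma-p\nu_i}\le\mathbb E\,e^{h_{U_\tau}-\gamma}\le\mathbb EU_\tau+e^{-\gamma}.$$
This is the required inequality $k-\mathbb EU_\tau\le f_B(\nu)+e^{-\gamma}$.

*Part 3.* Fix integers $N>k\ge1$ and a rational $c\in(0,1)$, and let $\lambda=c/N$. Take disjoint supports. Each expert $i<K$ is uniform on $N$ points, of which $k$ are interesting. Expert $K$ is uniform on at least $t^3$ points, of which a fraction $\lambda$ are interesting. Up to time $t$, a request to expert $K$ yields a new interesting item with conditional probability between $\lambda-t^{-2}$ and $\lambda$.

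Consider the policy that exhausts the interesting items of experts $1,\dots,K-1$ in turn, and then requests expert $K$. The first phase needs a time $T$ whose law does not depend on $t$, with $\mathbb ET=(K-1)Nh_k$. Hence, as $t\to\infty$,
$$V^{\rm cl}(t)\ge(K-1)k\,\mathbb P(T\le t)+\lambda(t-\mathbb ET)-\frac1t=\lambda t+(K-1)(k-ch_k)-o(1).$$

Put $\eta=-\log(1-1/N)$ and $c'=\lambda/\eta$. An allocation $(n_1,\dots,n_K)$ finds on average at most
$$\lambda t+\sum_{i<K}\big(k-ke^{-\eta n_i}-\lambda n_i\big)\le\lambda t+(K-1)\Big(k-c'-c'\log\frac k{c'}\Big)$$
items, as one sees by maximizing each term over $n_i\in\mathbb R$. The supremum of the gap is therefore at least
$$(K-1)\Big(c'+c'\log\frac k{c'}-ch_k\Big).$$
Let $N\to\infty$, so that $c'\to c$, and then let $k\to\infty$. The bound becomes $(K-1)\,c\,(1-\gamma-\log c)$, which tends to $e^{-\gamma}(K-1)$ as $c\to e^{-\gamma}$. ∎

## 3 Macroscopic Limit

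The bounds above concern the worst case. We now compute the gap of a given instance when the items are numerous, in a regime that extends the macroscopic limit of Bubeck et al. (2013) to overlapping experts.

The interesting items are divided into $L$ classes. Class $a$ contains $Q_a^N$ items, and expert $i$ draws each of them with probability $p_{a,i}/N$. The vectors $p_1,\dots,p_L\in\mathbb R_+^K$ are fixed and span $\mathbb R^K$. We assume that $q_a^N=Q_a^N/N\to q_a>0$, and that the horizon satisfies $t^N/N\to t>0$. The gap of this instance is denoted by $\Delta^N$.

The function $m(\nu)=\sum_aq_ae^{-\langle\nu,p_a\rangle}$ is strictly convex. Let $\nu^*$ be its minimizer on $S_t$, and put
$$\theta_a=e^{-\langle\nu^*,p_a\rangle},\qquad\rho_i=\sum_aq_a\theta_ap_{a,i},\qquad J=\{i:\nu_i^*>0\}.$$
The optimality conditions say that the limiting missing masses $\rho_i$ have a common value $\lambda$ on $J$ and are at most $\lambda$ elsewhere. We call the horizon *non-degenerate* if $\rho_i<\lambda$ for all $i\notin J$.

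### 3.1 Macroscopic Behavior of the Gap

Define the $K\times K$ matrices
$$H=\sum_aq_a\theta_a\,p_ap_a^\top,\qquad\Sigma=\sum_aq_a\theta_a(1-\theta_a)\,p_ap_a^\top-H\operatorname{diag}(\nu^*)H .$$
Let $\mathcal T$ be the space of vectors that vanish outside $J$ and whose coordinates sum to zero. Set $G=D(D^\top HD)^{-1}D^\top$, where the columns of $D$ form a basis of $\mathcal T$. If $|J|=1$, set $G=0$.

**Theorem 3.** *At a non-degenerate horizon,*
$$\lim_{N\to\infty}\Delta^N=\frac12\operatorname{tr}(G\Sigma).$$
*Moreover, there is a policy that consults its observations only once and finds on average $V^{\rm cl}(t^N)-o(1)$ items.*

Since $H-\Sigma$ is positive semidefinite, the limit is at most $\frac12\operatorname{tr}(GH)=(|J|-1)/2$. It has the same form as the correction for overfitting in the model selection criterion of Takeuchi (1976). Here the policy fits $|J|-1$ free parameters to the noise of its own discoveries.

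The proof uses a martingale. Let $p^N_{a,i}=-N\log(1-p_{a,i}/N)$, which tends to $p_{a,i}$. Let $U_a(s)$ be the number of items of class $a$ not found at time $s$, and define
$$C_a(s)=\frac{U_a(s)}N\,e^{\langle n_s/N,\,p_a^N\rangle},\qquad\Gamma_{ab}(\nu)=\mathbf 1\{a=b\}\,q_a\big(e^{\langle\nu,p_a\rangle}-1\big)-q_aq_b\sum_i\nu_ip_{a,i}p_{b,i}.$$
The next lemma is proved in the appendix.

**Lemma 5.** *There is $\kappa>0$ such that the following holds for large $N$, uniformly over policies and over $s\le t^N$. The vector $C(s)$ is bounded, its mean is $q^N$, and*
$$\mathbb P\big(|C(s)-q^N|>y\big)\le2Le^{-\kappa Ny^2}\ \text{ for all }y>0,\qquad N\operatorname{Cov}\big(C(s)\big)=\mathbb E\,\Gamma(n_s/N)+o(1).$$

**Proof of Theorem 3.** We count the items that are missed. For $c\in\mathbb R_+^L$, let
$$m_N(c,\nu)=\sum_ac_ae^{-\langle\nu,p_a^N\rangle},\qquad\Phi_N(c)=\min_{\nu\in S_{t^N/N}}m_N(c,\nu).$$

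*The open-loop oracle.* Consider the equations
$$D^\top\nabla_\nu m_N(c,\nu)=0,\qquad\sum_i\nu_i=t^N/N,\qquad\nu_i=0\ \text{ for }i\notin J.$$
As $H$ is positive definite, the implicit function theorem gives a solution $\nu_N(c)$ that depends smoothly on $(c,p^N,t^N/N)$ near $(q,p,t)$. The strict inequalities $\nu_i^*>0$ on $J$ and $\rho_i<\lambda$ outside $J$ persist nearby, so this solution is the minimizer defining $\Phi_N(c)$.

It follows that $\nu_N(q^N)\to\nu^*$. Also, on a fixed ball around $q$, the derivatives of $\nu_N$ and $\Phi_N$ up to order three are bounded uniformly for large $N$. Differentiating the equations shows that $\partial\nu_N/\partial c_b$ at $q^N$ tends to $\theta_bGp_b$. Since $\partial\Phi_N/\partial c_a=e^{-\langle\nu_N(c),p_a^N\rangle}$, we obtain
$$\nabla^2\Phi_N(q^N)\to-W,\qquad\text{where }W_{ab}=\theta_a\theta_b\,p_a^\top Gp_b.$$

For $c$ in this ball, round each coordinate of $N\nu_N(c)$ up or down to obtain an integer allocation $n(c)$ of total $t^N$. The difference $n(c)/N-\nu_N(c)$ is $O(1/N)$ and lies in $\mathcal T$, so it is orthogonal to the gradient. Hence
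$$Nm_N\big(c,n(c)/N\big)=N\Phi_N(c)+O(1/N).\tag{7}$$
An allocation $n$ misses on average exactly $Nm_N(q^N,n/N)$ items. The best one therefore misses $N\Phi_N(q^N)+O(1/N)$.

*A second-order expansion.* On the bounded range of $C(s)$, the function $\Phi_N(c)$ differs from its second-order Taylor polynomial at $q^N$ by $O(|c-q^N|^3)$. This holds by smoothness inside the ball and by boundedness outside it. Lemma 5 gives $\mathbb E|C(s)-q^N|^3=O(N^{-3/2})$, and thus
$$N\,\mathbb E\Phi_N\big(C(s)\big)=N\Phi_N(q^N)-\frac12\,\mathbb E\operatorname{tr}\big(W\Gamma(n_s/N)\big)+o(1),\tag{8}$$
uniformly over policies and over $s\le t^N$. From the definitions, $\sum_{a,b}\theta_a\theta_b\Gamma_{ab}(\nu^*)p_ap_b^\top=\Sigma$, so that
$$\operatorname{tr}\big(W\Gamma(\nu^*)\big)=\operatorname{tr}(G\Sigma).\tag{9}$$

*Arbitrary policies.* The number of items missed by a policy is
$$\sum_aU_a(t^N)=Nm_N\big(C(t^N),n_{t^N}/N\big)\ge N\Phi_N\big(C(t^N)\big).\tag{10}$$
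By Lemma 5, the equality in (10) also gives
$$\mathbb E\sum_aU_a(t^N)=N\,\mathbb E\,m\big(n_{t^N}/N\big)+o(N).\tag{11}$$
Take a policy within $1/N$ of the optimum. It misses at most $Nm(\nu^*)+o(N)$ items on average, because the open-loop oracle does. As $\nu^*$ is the unique minimizer of $m$ on the compact set $S_t$, (11) forces $n_{t^N}/N\to\nu^*$ in probability. By (8), (9) and (10), this policy misses on average at least
$$N\Phi_N(q^N)-\frac12\operatorname{tr}(G\Sigma)+o(1)\tag{12}$$
items.

*A policy with one look.* First make the requests $n'=\lfloor(1-N^{-1/4})N\nu_N(q^N)\rfloor$, with the integer part taken in each coordinate. Let $s'$ be their number, and observe $C'=C(s')$.

Suppose that $|C'-q^N|\le N^{-1/3}$. Since $\nu_N$ is uniformly Lipschitz and $\nu_i^*>0$ on $J$, we have $n(C')\ge n'$ in every coordinate for large $N$. Make the remaining requests $n(C')-n'$. By (7), the conditional expectation of the number of missed items is
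$$\sum_aU_a(s')\,e^{-\langle n(C')-n',\,p_a^N\rangle/N}=Nm_N\big(C',n(C')/N\big)=N\Phi_N(C')+O(1/N).$$

If $|C'-q^N|>N^{-1/3}$, finish with any allocation. This case has probability at most $2Le^{-\kappa N^{1/3}}$, so it contributes $o(1)$. Since $n'/N\to\nu^*$, (8) and (9) show that the policy attains (12). Both statements follow. ∎

### 3.2 Macroscopic Gap for Uniform Experts

Consider now the setting of Bubeck et al. (2013). The experts are uniform on disjoint sets of size $N$, and $q_i$ is the limiting proportion of interesting items for expert $i$. In this case $V^{\rm cl}$ is the value of OCL.

**Corollary 2.** *Let $\lambda$ be defined by $t=\sum_{i:q_i>\lambda}\log(q_i/\lambda)$, and let $J=\{i:q_i>\lambda\}$. If $\lambda\notin\{q_1,\dots,q_K\}$, then*
$$\lim_{N\to\infty}\Delta^N=\frac12\Big(1-\frac1{|J|}\Big)\sum_{i\in J}\Big(1-\frac\lambda{q_i}-\lambda\log\frac{q_i}\lambda\Big).$$

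**Proof.** Here $L=K$ and $(p_a)$ is the canonical basis. The optimality conditions give $\nu_i^*=(\log(q_i/\lambda))_+$ and $\rho_i=\min(q_i,\lambda)$, so the horizon is non-degenerate. On the coordinates in $J$, the matrix $H$ is $\lambda$ times the identity. Thus $\lambda G$ is the orthogonal projection onto $\mathcal T$, whose diagonal entries on $J$ equal $1-1/|J|$. The matrix $\Sigma$ is diagonal, with $\Sigma_{ii}=\lambda(1-\lambda/q_i)-\lambda^2\log(q_i/\lambda)$ for $i\in J$. It remains to apply Theorem 3. ∎

## 4 Examples

We begin with the seven experts used in the simulations of Bubeck et al. (2013), for which $q_i=0.512\times2^{1-i}$. The level $\lambda=0.1$ is reached after about $2.82N$ requests. By then OCL has found about $0.596N$ items. According to Corollary 2, its expected lead over the open-loop oracle tends to about $0.45$ item.

With overlapping supports, the ranking of these two strategies can be reversed. Take the counterexample of Bubeck et al. (2013, Section 2.3) and split each point into $N$ equally likely copies. In the notation of Section 3, $K=L=3$, $q=(1,1,1)$ and
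$$p_1=\big(1,\tfrac25,\tfrac25\big),\qquad p_2=\big(0,\tfrac25,0\big),\qquad p_3=\big(0,0,\tfrac25\big).$$
For $t=3$ we have $\nu^*=(0,\frac32,\frac32)$, because at this point
$$\rho_1=e^{-6/5}<\tfrac25\big(e^{-6/5}+e^{-3/5}\big)=\rho_2=\rho_3 .$$
OCL starts with expert 1 and keeps requesting it as long as $U_1>2N/3$, hence at least $N/3$ times. By (11), it falls short of the optimum by a number of items proportional to $N$. By Theorem 1, the open-loop oracle falls short by at most 3.

Theorem 1 does not extend to the omniscient oracle of Bubeck et al. (2013), which knows the answers in advance. Take two uniform experts on disjoint sets of size $2t^3$, each half interesting. No policy finds more than $t/2$ items on average. The omniscient oracle can give all its requests to the luckier expert. Up to $o(1)$, it thereby obtains the expected maximum of two independent binomial variables with parameters $t$ and $1/2$, which exceeds $t/2$ by order $\sqrt t$. Hindsight is thus nearly worthless in Lemma 2 only because Lemma 1 has first removed the martingale part of $F$.

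Nor does Theorem 1 follow from diminishing returns alone. Suppose that expert 1 pays one unit with probability $1/2$, up to a total of $t/4$ (assumed to be an integer), and that expert 2 always pays $1/4$. Switching to expert 2 when the cap is reached earns $3t/8-o(1)$ on average. Fixing $n$ requests to expert 1 earns $3t/8-\frac12\mathbb E|B_n-t/4|$, where $B_n$ is binomial with parameters $n$ and $1/2$. This is a loss of order at least $\sqrt t$ for every $n$, although the reward is submodular and there are only two experts.

## A Proofs of Technical Lemmas

**Proof of Lemma 3.** Let $\beta=1-\alpha$, $z(u)=\mathbb E[e^{-uX}\mid\Omega]$ and $y(u)=\mathbb E[e^{-uX}\mid\Omega^c]$. Jensen's inequality gives $\beta\log z+\alpha\log y\ge-u\,\mathbb EX=0$. Hence
$$\mathbb E[e^{-uX}]=\beta z+\alpha y\ge\beta z+\alpha z^{-\beta/\alpha}.$$
Moreover $\mathbb E[X_+e^{-uX}]=-\beta z'(u)$, and $z$ is positive and nonincreasing with $z(0)=1$. The integral is therefore at most
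$$\int_0^1\frac{\beta\,dz}{\beta z+\alpha z^{-\beta/\alpha}}=\Big[\alpha\log\big(\beta z^{1/\alpha}+\alpha\big)\Big]_0^1=\alpha\log\frac1\alpha .\qquad∎$$

**Proof of Lemma 4.** The lower bound holds because $h_j-\log j$ decreases to $\gamma$. For the upper bound, put $c=e^{-\gamma}=0.5614\ldots$ There is equality for $j=0$, and for $j=1$ we have $e^{1-\gamma}<1.53<1+c$.

The sequence $\delta_j=\log(j+c)-h_j+\gamma$ tends to 0. For $j\ge3$, the inequality between the geometric and logarithmic means gives
$$\delta_j-\delta_{j-1}=\log\frac{j+c}{j-1+c}-\frac1j\le\frac1{\sqrt{(j+c)(j-1+c)}}-\frac1j<0,$$
since $(j+c)(j-1+c)-j^2=(2c-1)j-c(1-c)\ge0.36-0.25>0$. Thus $\delta_j\ge0$ for all $j\ge2$. ∎

**Proof of Lemma 5.** Let $g_a(s)=e^{\langle n_s/N,p_a^N\rangle}$. This quantity is uniformly bounded for $s\le t^N$, and so is $C(s)$. It is known before $Y_s$ is drawn, and
$$g_a(s)-g_a(s-1)=g_a(s)\,p_{a,I_s}/N.\tag{13}$$

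Let $\chi_a(s)$ be the indicator that step $s$ discovers a new item of class $a$. Its conditional mean given the past is $\pi_a(s)=U_a(s-1)p_{a,I_s}/N$. By (13),
$$C_a(s)-C_a(s-1)=\frac{g_a(s)}N\big(\pi_a(s)-\chi_a(s)\big).$$
So $C$ is a martingale started at $q^N$, with $O(N)$ increments of size $O(1/N)$. The Azuma–Hoeffding inequality, applied to each coordinate, gives the tail bound.

At most one of the indicators $\chi_a(u)$ is nonzero at a given step. By orthogonality of the increments,
$$N\operatorname{Cov}\big(C_a(s),C_b(s)\big)=\frac1N\sum_{u\le s}\mathbb E\Big[g_a(u)g_b(u)\big(\mathbf 1\{a=b\}\pi_a(u)-\pi_a(u)\pi_b(u)\big)\Big].$$
The variable $g_a(u)\pi_a(u)=C_a(u-1)p_{a,I_u}/(1-p_{a,I_u}/N)$ is bounded. By the tail bound, it differs from $q_ap_{a,I_u}$ by $o(1)$ in $L^1$, uniformly in $u$ and in the policy. The right-hand side above is therefore
$$\mathbb E\Big[\mathbf 1\{a=b\}\,q_a\sum_{u\le s}\frac{g_a(u)p_{a,I_u}}N-q_aq_b\sum_i\frac{n_{i,s}}Np_{a,i}p_{b,i}\Big]+o(1).$$
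By (13), the first sum telescopes to $g_a(s)-1=e^{\langle n_s/N,p_a\rangle}-1+o(1)$. This gives $\mathbb E\,\Gamma_{ab}(n_s/N)+o(1)$. ∎
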